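\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smu}{{\textstyle\sum_\mu}\,}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Adversarial Contrastive Pre-Training Purifies Features:\\ Global Optimality and Sharp Rates}
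\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Downstream tasks often inherit the robustness of an adversarially pre-trained encoder. \citet{xing} explain this by feature purification in two-layer networks. For contrastive learning, their theorem concerns networks that are already sparse, and it is linked to purification only by a simulation. We prove the link in their model. Among all networks whose weights form a tight frame, with arbitrary width, sparsity, signs and intercepts, the purified network minimizes the worst-case contrastive loss up to an error smaller than any power of the dimension. Every other such network pays in proportion to its impurity, at a rate that we show is sharp. The normalization cannot simply be dropped: in the class of Xing et al., a network with no pure node can beat every purified one. For unnormalized sparse networks we obtain a sharp bound on the loss of dissimilar pairs. Finally, we show that clean downstream training inherits robustness, without assuming that the pre-trained nodes are pure.
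\end{abstract}

\section{Introduction}

Adversarial training is expensive, so one would like to carry it out once, during pre-training, and use clean training for each downstream task. Experiments show that this works, also when the pre-training is contrastive and uses no labels \citep{kim}.

\citet{xing} propose an explanation based on the \emph{feature purification} of \citet{allenzhu}. The data are mixtures of $d$ features, about $k$ of which are active. A hidden node that mixes features lets an attack of strength $\epsilon$ reach the inactive ones, so adversarial training should favor nodes with a single feature. Their main result on contrastive learning (Theorem 5.2 there) expresses the excess adversarial loss of dissimilar pairs as
\begin{equation}\label{eq:old}
\Theta(\epsilon k^{3/2}/d)+\Theta(\epsilon\alpha^2\sqrt d)+O(\psi).
\end{equation}
It applies to a class $\cM$ of networks with sparse nodes, weights of comparable size and consistent sign, and tuned intercepts. The parameter $\alpha=o(d^{-1/2})$ comes from a hypothesis on the entries of a matrix built from the weights.

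This leaves open whether minimizing the adversarial contrastive loss purifies the nodes. The relation between $\alpha$ and the number of features per node is only simulated. Moreover, the error term satisfies $\psi\ge\sqrt{k/d}$, so it exceeds both of the other terms in (\ref{eq:old}). We answer the question, keeping the data model, activation, output layer and loss of \citet{xing}.

The paper makes four contributions.

(1) We replace $\alpha$ by the average number $\bar m$ of features per node. For sparse networks with limited overlap between nodes, dissimilar pairs pay at least $c\,\epsilon k^{3/2}(\bar m-1)/d$ more than under the purified network, up to an error of lower order. (Section \ref{sec:dissimilar})

(2) Our main theorem removes all restrictions on width, sparsity, signs, magnitudes and intercepts, and asks only for the normalization $WW^\top\propto I_d$. The adversarial loss exceeds that of the purified network by at least $c\,\epsilon k\,\cI(W)/d-d^{-D}$, where $\cI$ measures impurity and $D$ is any constant. Hence all near-minimizers are purified. (Section \ref{sec:global})

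(3) Both rates are attained, by networks that the clean loss cannot distinguish from the purified one. Without normalization the conclusion of (2) is false, even within $\cM$. (Section \ref{sec:discussion})

(4) We derive robustness of a cleanly trained linear head from near-optimality of the pre-training loss, for an arbitrary square-integrable response. (Section \ref{sec:down})

\section{Related Works}

\paragraph{Feature purification and better representation}
The closest work is \citet{xing}. The model and the insight that the attack on dissimilar pairs drives purification are theirs. \citet{allenzhu} introduced purification and proved it along the trajectory of supervised adversarial training, for $k\le d^{0.499}$. A related effect, the reduction of superposition by adversarial training, is studied experimentally by \citet{gorton} and \citet{elimadi}.

\paragraph{Adversarial training}
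\citet{lili} analyze feature learning in supervised adversarial training. \citet{nern}, \citet{zou} and \citet{liu} bound the downstream adversarial risk by the robustness or the adversarial contrastive loss of the encoder. These bounds do not identify the encoder that minimizes the loss. \citet{cisse} proposed tight-frame weights as a way to control Lipschitz constants.

\paragraph{Contrastive learning}
\citet{wen} prove that random masking leads contrastive learning to sparse features, and \citet{liao} study how feature imbalance affects the specialization of nodes. Both follow gradient descent without an adversary. We know of no earlier proof that minimizers of an adversarial contrastive loss are purified. Our reduction to a single node is in the spirit of the view of a wide network as a measure on nodes \citep{bach}.

\section{Model Setups}

For $v\in\R^d$ and $S\subseteq[d]$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. The norm $\|\cdot\|$ is Euclidean, and $a=k^{-1/2}$.

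\subsection{Data Generation Model}

We observe $Z=M(X+\xi)$, where $M$ is an unknown orthogonal matrix.

\begin{assumption}[Sparse coding model]\label{ass}
Fix $\gamma\in(0,1/2)$.

(1) The coordinates of $X$ are i.i.d.\ and symmetric, with $|X_i|\in\{0\}\cup[a,1]$, $p:=P(X_i\ne0)=\Theta(k/d)$ and $\E X_i^2=\Theta(1/d)$.

(2) The noise $\xi\sim N(0,\zeta^2I_d/d)$ is independent of $X$, and $0\le\zeta=O(1)$.

(3) The sparsity and the attack strength satisfy $1\le k\le d^{1/2-\gamma}$ and $kd^{\gamma-1}\le\epsilon\le a/16$.
\end{assumption}

\citet{xing} allow at most $m^*$ features in each of $H\gg d$ nodes and take $\epsilon=\Theta(1/(\sqrt{m^*k}\log d))$. They obtain $\psi\to0$ under $H(km^*)^3=O(d^{2-c})$. We call this \emph{their regime}. It forces $km^*\le d^{1/3}$, so it satisfies (3) with $\gamma=1/6$.

Let $S$ be the support of $X$, and let $V=X+\xi_S$ be the data with the noise on the inactive features removed.

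\subsection{Two-Layer Neural Network}

A network consists of a matrix $W\in\R^{d\times H}$ of rank $d$ with non-zero columns $W_h$, and intercepts $b_h\ge0$. The activation is $\sigma(t,b)=t\one\{|t|\ge b\}$. The output layer is $\tau W^+$, with $W^+$ the pseudo-inverse and $\tau>0$ fixed. Thus the network outputs $\tau\phi(z)$, where
\[
\phi(z)=(WW^\top)^{-1}\sum_{h=1}^HW_h\,\sigma(W_h^\top z,b_h).
\]
With $U=M^\top W$, define
\[
u_h=\frac{U_h}{\|U_h\|},\qquad\beta_h=\frac{b_h}{\|U_h\|},\qquad m_h=\|U_h\|_0,\qquad\mu_h=U_h^\top(UU^\top)^{-1}U_h.
\]
The \emph{weights} $\mu_h$ are positive and sum to $d$. A node is \emph{pure} if $m_h=1$.

\subsection{Adversarial Training}

Let $Z'=M(X'+\xi')$ have independent noise. In a similar pair ($+$), $X'=X$. In a dissimilar pair ($-$), $X'$ is an independent copy of $X$. With $\ell(x)=\log(1+e^{-x})$, the adversarial losses are
\[
L^\pm(W,b)=\E\sup_{\|\delta\|\le\epsilon}\ell\big(\pm\tau^2\ip{\phi(Z+\delta)}{\phi(Z')}\big),\qquad L=\tfrac12(L^++L^-).
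\]
The clean loss has $\delta=0$. We use the worst-case attack. It agrees with the fast gradient attack of \citet{xing} whenever no node switches on or off inside the attack ball.

Assumption \ref{ass} holds throughout and $d$ is sufficiently large. Constants $c,C>0$ depend only on $\tau$ and the constants in that assumption. We write $\negl$ for a quantity that is $O(d^{-D})$ for every fixed $D$, uniformly over the networks considered.

\section{Feature Purification}

This section introduces the purified network, the classes with which we compare it, and the measures of impurity.

\subsection{Screen Out Noise}

The \emph{purified network} has $W=M$ and $b_h=a/2$. Except with negligible probability, its active nodes are exactly those in $S$, whatever the attack. We denote its losses by $L_*^+$, $L_*^-$ and $L_*$.

\begin{definition}
(1) A network is \emph{screened} if, with $r_h=\epsilon+\zeta\sqrt{m_h/d}\,\log d$, every node satisfies
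\[
r_h<\beta_h\le a\min\{|u_{h,i}|:u_{h,i}\neq0\}-r_h .
\]

(2) A network is \emph{tight} if $WW^\top$ is a multiple of $I_d$.
\end{definition}

The class $\cM$ \citep[Definition 4.1]{xing} requires $H\gg d$ and $m_h\le m^*$, non-zero entries of $U$ of a common order and with one sign in each row, and $d^{-1/2}\ll(km_h)^{-1/2}/\log d\ll\beta_h\ll(km_h)^{-1/2}$. In their regime, every network in $\cM$ is therefore screened. A tight network need not screen anything. Its nodes may be dense, always active, never active, or switched by the noise and the attack.

\subsection{The Cost of an Impure Node}

\begin{definition}
For a unit vector $u$ with a largest coordinate (in absolute value) at $i^*$, let
\[
\iota(u)=\min\Big\{\frac dk,\ \sum_{i\ne i^*}\min\Big(1,\frac{d\,u_i^2}{\epsilon k}\Big)\Big\}.
\]
The \emph{impurity} of a network and its \emph{average number of features} are
\[
\cI(W)=\frac1d\sum_h\mu_h\,\iota(u_h),\qquad\bar m=\frac1d\sum_h\mu_hm_h.
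\]
\end{definition}

Thus $\iota$ counts the extra features of a node and discounts very small ones. We have $\cI(W)=0$ exactly when all nodes are pure, and $\cI(W)=\bar m-1$ on $\cM$. Also,
\begin{equation}\label{eq:iota}
\iota(u)\ge\min\Big\{1,\frac{d}{\epsilon k}\big(1-\|u\|_\infty^2\big)\Big\}.
\end{equation}

To see where $\iota$ comes from, suppose that an extra feature $i$ of a node is active. If the node stays off, part of the signal is lost, and similar pairs pay about $u_i^2/d$ on average. If it turns on, its main feature is exposed to the attack, and dissimilar pairs pay about $\epsilon k/d^2$. No intercept avoids both costs. The first inequality below makes this precise. The second controls cancellation between the features of a node.

\begin{lemma}\label{lem:node}
Let $u$ be a unit vector, $t=u^\top V$, $\nu=(\sum_iu_i^2V_i^2)^{1/2}$ and $\omega(V)=\exp(-2\tau^2\|V\|^2)$. Then
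\[
\E\Big[\omega(V)\min\Big\{t^2,\frac{\epsilon\|u_{S^c}\|^2}{d}\Big\}\Big]\ge c\,\frac{\epsilon k}{d^2}\,\iota(u),\qquad
\E\big[\nu^2\one\{|t|\le\nu/2\}\big]\le C\,\frac{k}{d^2}\,\iota(u).
\]
\end{lemma}

All proofs are in the appendix.

\section{Purification in Contrastive Learning}

\subsection{Dissimilar Pairs}\label{sec:dissimilar}

We begin with the setting of (\ref{eq:old}). Call two distinct features \emph{neighbors} if some node contains both.

\begin{theorem}\label{thm:screened}
Consider a screened network in which each feature has fewer than $\Delta$ neighbors, where $\Delta\ge1$. If $\varrho:=\Delta k^2/d$ is at most a sufficiently small constant, then
\[
L^-(W,b)\ge L_*^-+c\,\frac{\epsilon k^{3/2}}{d}(\bar m-1)-C\varrho\,\frac{\epsilon k^{3/2}+1}{d}-\negl .
\]
\end{theorem}

There is no hypothesis on $\alpha$, on signs, or on the condition number of $W$. The condition on $\varrho$ is new, but it is mild in their regime. If each feature lies in $O(Hm^*/d)$ nodes, as in the constructions of \citet{xing}, then $\varrho=O(d^{-c}/(km^*))$. The error is then $o(\epsilon k^{3/2}/d)$, where (\ref{eq:old}) allows $\sqrt{k/d}$.

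The proof uses the trace of the matrix whose off-diagonal entries define $\alpha$. The pseudo-inverse ties this trace to $\bar m$.

\subsection{Optimal Solution}\label{sec:global}

A bound on $L^-$ does not locate the minimizers of $L$, because a network may trade one type of pair against the other. Our main result treats the full loss.

\begin{theorem}\label{thm:main}
For every tight network, of any width and with any intercepts,
\[
L(W,b)\ \ge\ L_*+c\,\frac{\epsilon k}{d}\,\cI(W)-\negl .
\]
\end{theorem}

The purified network is tight, so the theorem and (\ref{eq:iota}) immediately give the following.

\begin{corollary}
The infimum of $L$ over tight networks is $L_*-\negl$. If a tight network has loss within $e$ of this infimum, then for $0<r\le\epsilon k/d$,
\[
\frac1d\sum_h\mu_h\one\{1-\|u_h\|_\infty^2\ge r\}\le\frac{Ce+\negl}{r}.
\]
\end{corollary}

If $e=o(\epsilon k/d)$, all but an $o(1)$ fraction of the weight lies on nodes within distance $o(\sqrt{\epsilon k/d})$ of a signed coordinate vector. If $e$ is negligible, then for any fixed $D$, \emph{every} node of weight at least $d^{-D}$ is within $d^{-D}$ of one.

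To prove Theorem \ref{thm:main}, we choose explicit attacks and average out the noise on the inactive features. Tightness then gives a lower bound that is a sum over nodes, to which Lemma \ref{lem:node} applies. An impure network can also gain, by denoising or by suppressing a feature that a dissimilar pair happens to share. We bound these gains by a small multiple of the network's own costs, which is why no polynomial error term remains.

\subsection{Discussion}\label{sec:discussion}

The following examples use the \emph{three-point model}: $\zeta=0$, $p=k/d$ and $X_i\in\{0,\pm a\}$. The first shows that both rates are sharp and that the clean loss does not detect impurity.

\begin{proposition}\label{prop:sharp}
In the three-point model, let $2\le m\le d/k$ and $\epsilon\le a/(4\sqrt m)$. There are tight screened networks with $m$ features in every node and $\cI(W)=m-1$, which have the same clean loss and the same $L^+$ as the purified network, and which satisfy, respectively:

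(1) $L^--L^-_*\le\tau^2\epsilon k^{3/2}(m-1)/d$ with $\Delta=m$, if $m$ is a power of two dividing $d$;

(2) $L-L_*\le\tau^2\epsilon k(m-1)/d$.
\end{proposition}

The network in (1) is block diagonal. The off-diagonal entries that define $\alpha$ vanish for every $m$, so they do not measure purity in general.

The second example shows why Theorem \ref{thm:main} needs a normalization.

\begin{proposition}\label{prop:counter}
In the three-point model, let $d$ be even, $\log d\le k\le d^{1/4}$ and $\epsilon=a/\log d$. Every network in $\cM$ with only pure nodes has loss $L_*$. There is a network in $\cM$, with two features in every node and bounded condition number, whose loss is at most $L_*-ck/(d\sqrt{\log d})$.
\end{proposition}

When $W$ is not tight, switching off a node can \emph{lengthen} the representation, and similar pairs gain more from this than dissimilar pairs lose. In both propositions no node switches inside the attack ball, so they also hold for the fast gradient attack.

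\section{Robustness in Downstream Tasks}\label{sec:down}

We now freeze the encoder and fit a linear head on its output by clean least squares. The downstream data follow Assumption \ref{ass} with the same $M$, $k$ and $\zeta$, but the law of $X$ may change. The response $Y$ is any random variable with $\E Y^2\le1$.

\begin{proposition}\label{prop:down}
Let $(W,b)$ be tight, with $2\epsilon+\zeta\log d/\sqrt d\le\beta_h\le a/2$ for all $h$ and pre-training loss $L(W,b)\le L_*+d^{-10}$. Let $\hat\theta$ minimize the clean downstream risk $\E(Y-\theta^\top\phi(Z))^2$. Then
\[
\Big(\E\sup_{\|\delta\|\le\epsilon}\big(Y-\hat\theta^\top\phi(Z+\delta)\big)^2\Big)^{1/2}\le\min_\theta\big(\E(Y-\theta^\top V)^2\big)^{1/2}+C\epsilon\sqrt k .
\]
\end{proposition}

The purified network has intercepts in this range, so the result covers every $d^{-10}$-minimizer among tight networks with such intercepts. The benchmark is the clean risk of a linear predictor that knows $M$ and the active set. \citet[Proposition 6.1]{xing} state the rate $\epsilon\sqrt k$, for a head on the hidden layer, under the assumption that every node is exactly pure. Here purity follows from pre-training.

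\section{Conclusion}

In the sparse coding model, the adversarial contrastive loss selects purified nodes among all tight two-layer networks, at a sharp rate, and a clean linear head inherits the resulting robustness. Without normalization, impurity still raises the loss of dissimilar pairs but can lower the total loss. Our results concern the population loss, $\mathcal L_2$ attacks and orthogonal dictionaries. They do not show that gradient descent reaches a near-minimizer. That question, overcomplete dictionaries and the range $k\ge\sqrt d$ remain open.

\begin{thebibliography}{99}
\bibitem[Allen-Zhu and Li(2020)]{allenzhu} Allen-Zhu, Z. and Li, Y. (2020), ``Feature purification: How adversarial training performs robust deep learning,'' arXiv:2005.10190.
\bibitem[Bach(2017)]{bach} Bach, F. (2017), ``Breaking the curse of dimensionality with convex neural networks,'' \emph{Journal of Machine Learning Research}, 18.
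\bibitem[Cisse et~al.(2017)]{cisse} Cisse, M., Bojanowski, P., Grave, E., Dauphin, Y., and Usunier, N. (2017), ``Parseval networks: Improving robustness to adversarial examples,'' in \emph{ICML}.
\bibitem[Elimadi(2026)]{elimadi} Elimadi, A. (2026), ``Why does robustness reduce superposition?'' arXiv:2608.22155.
\bibitem[Gorton and Lewis(2025)]{gorton} Gorton, L. and Lewis, O. (2025), ``Adversarial examples are not bugs, they are superposition,'' preprint.
\bibitem[Kim et~al.(2020)]{kim} Kim, M., Tack, J., and Hwang, S.~J. (2020), ``Adversarial self-supervised contrastive learning,'' in \emph{NeurIPS}.
\bibitem[Li and Li(2024)]{lili} Li, B. and Li, Y. (2024), ``Adversarial training can provably improve robustness: Theoretical analysis of feature learning process under structured data,'' arXiv:2410.08503.
\bibitem[Liao et~al.(2026)]{liao} Liao, H., Zhou, Y., Zhang, S., Wang, M., and Zhang, S. (2026), ``Theoretical analysis of contrastive learning under imbalanced data: From training dynamics to a pruning solution,'' arXiv:2602.10357.
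\bibitem[Liu et~al.(2025)]{liu} Liu, M., Huang, Z., Li, H., Kim, Y., and Xing, Y. (2025), ``How to enhance downstream adversarial robustness (almost) without touching the pre-trained foundation model?'' arXiv:2504.10850.
\bibitem[Nern et~al.(2022)]{nern} Nern, L.~F., Raj, H., Georgi, M., and Sharma, Y. (2022), ``On transfer of adversarial robustness from pretraining to downstream tasks,'' arXiv:2208.03835.
\bibitem[Wen and Li(2021)]{wen} Wen, Z. and Li, Y. (2021), ``Toward understanding the feature learning process of self-supervised contrastive learning,'' in \emph{ICML}, pp.~11112--11122.
\bibitem[Xing et~al.(2024)]{xing} Xing, Y., Lin, X., Song, Q., Xu, Y., Zeng, B., and Cheng, G. (2024), ``Better representations via adversarial training in pre-training: A theoretical perspective,'' in \emph{AISTATS}, PMLR 238, pp.~199--207; arXiv:2401.15248.
\bibitem[Zou and Liu(2023)]{zou} Zou, X. and Liu, W. (2023), ``Generalization bounds for adversarial contrastive learning,'' arXiv:2302.10633.
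\end{thebibliography}

\appendix
\section{Proofs}

Section \ref{app:pre} collects basic bounds. Sections \ref{app:node}--\ref{app:down} prove the results in the order stated. By rotation invariance we take $M=I_d$. Primes refer to the second view, and $O=S\cap S'$.

\subsection{Some Lemmas and Probability Bounds}\label{app:pre}

Write $Z=V+\eta$ with $\eta=\xi_{S^c}$. The coordinates of $V$ are i.i.d.\ and symmetric, with $\E V_i^2=\Theta(1/d)$. The support of $V$ is $S$ almost surely, and given $V$ the vector $\eta$ is centered Gaussian on $S^c$. Define
\[
N=\{\|\xi\|_\infty\le\zeta\log d/\sqrt d\},\qquad F=\{|V_i|\ge3a/4\text{ for all }i\in S,\ \ \omega(V)\ge d^{-\gamma/4}\}.
\]
The Gaussian tail bound gives $P(N^c)=\negl$, and $\|\xi\|_\infty\le a/4$ on $N$. Since $\|X\|^2$ is a sum of independent $[0,1]$-valued variables with total mean $O(1)$, Chernoff's bound gives $P(\|X\|^2\ge x)\le(C/x)^x$. Taking $x=c\log d$ shows that $P(F^c)=\negl$. Each moment of $\|V\|$ and $\|Z\|$ is also $O(1)$. On $F$ we have $|S|\le Ck\log d$, so for every unit vector $u$,
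\begin{equation}\label{eq:F}
p|S|\le d^{-\gamma},\qquad\|u_S\|\le\frac{4\nu}{3a}.
\end{equation}
We will also use $P(a/2\le|V_i|\le2)\ge p/2$ and, by Jensen's inequality, $\E\omega(V)\ge c$.

Let $\Lambda^\pm$ be the supremum in the definition of $L^\pm$. On $N\cap N'$ the purified network has $\phi(Z+\delta)=V+\delta_S$ and $\phi(Z')=V'$. Its loss there is $\Lambda_*^\pm=\ell(\pm\tau^2g_*^\pm)$, where
\[
g_*^+=\ip V{V'}-\epsilon\|V'\|,\qquad g_*^-=\ip V{V'}+\epsilon\|V'_O\|.
\]
Both $\Lambda^\pm_*$ and the actual losses of the purified network have bounded second moments. Hence $L_*^\pm=\E\Lambda_*^\pm+\negl$, and events of negligible probability contribute $\negl$ to $\E\Lambda_*^\pm$.

All our lower bounds use Jensen's inequality in the following form. If $\delta$ is $\cG$-measurable and $\|\delta\|\le\epsilon$, then
\begin{equation}\label{eq:jensen}
\E[\Lambda^\pm\mid\cG]\ge\ell(\pm\tau^2\bar g),\qquad\bar g=\E[\ip{\phi(Z+\delta)}{\phi(Z')}\mid\cG].
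\end{equation}
Since $0\le\ell''\le1/4$, we also have
\begin{equation}\label{eq:taylor}
\log2+x/2\le\ell(-x)\le\log2+x/2+x^2/8 .
\end{equation}

Call $q:\R\to[0,1]$ a \emph{gate} if it is even and non-decreasing in $|t|$.

\begin{lemma}\label{lem:smooth}
For $\beta\ge0$ and a centered Gaussian variable $G$, there is a gate $q$ such that $\E\sigma(t+G,\beta)=tq(t)$ for all $t$.
\end{lemma}
\begin{proof}
The case of zero variance is clear, so rescale to unit variance. The left side is odd in $t$. For $t>0$ and $\varphi$ the standard normal density, it equals
\[
t\int_\beta^\infty\frac xt\big(\varphi(x-t)-\varphi(x+t)\big)\,dx .
\]
The integrand is the classical density of $\|te_1+G_3\|$ for $G_3\sim N(0,I_3)$, as one checks in spherical coordinates. So we may take $q(t)=P(\|te_1+G_3\|\ge\beta)$. Conditioning on the last two coordinates of $G_3$ shows that $q$ is non-decreasing in $|t|$.
\end{proof}

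\begin{lemma}\label{lem:gate}
Let $q$ be a gate, $o=1-q$, $f(t)=tq(t)$ and $s=\kappa y$ with $\kappa\ge0$. Then

(1) $\big(f(t+s)-f(t-s)\big)y\ge\kappa\,q(t)y^2$;

(2) if $\kappa\le1/2$, then $(t+s)\,o(t+s)\,y\le2o(t)|t||y|+y^2\one\{|s|>|t|\}$.
\end{lemma}
\begin{proof}
(1) Both sides are even in $t$ and in $y$, so let $t,y\ge0$. As $f$ is non-decreasing, $f(t+s)-f(t-s)\ge f(t+s)-f(t)\ge q(t)s$.

(2) If $|s|>|t|$, the left side is at most $2|s||y|\le y^2$. If $|s|\le|t|$ and $ty<0$, it is at most zero. In the remaining case $|t|\le|t+s|\le2|t|$, so $o(t+s)\le o(t)$ and the bound follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:node}}\label{app:node}

Assume $i^*=1$ and put $w_i=\min(1,du_i^2/(\epsilon k))$.

\paragraph{First inequality}
There is a set $I\subseteq[d]$ with
\[
\|u_{I^c}\|^2\ge\tfrac13,\qquad\sum_{i\in I}w_i\ge\tfrac12\sum_{i\ne1}w_i .
\]
If $u_1^2\ge1/3$, take $I=\{2,\dots,d\}$. Otherwise split $[d]$ greedily into two sets, each carrying at least $1/3$ of $\|u\|^2$, and take the one with the larger sum of $w_i$.

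Let $\tilde P$ have density $\omega(V)/\E\omega(V)$. Since $\omega$ is a product, the $V_i$ remain i.i.d.\ and symmetric under $\tilde P$, with $\tilde P(V_i\ne0)\le p$ and $\tilde P(|V_i|\ge a/2)\ge cp$. Let $t_I$ and $\nu_I$ be defined as $t$ and $\nu$, with $u_I$ in place of $u$.

The event $\{\|u_{I^c\setminus S}\|^2\ge1/6\}$ depends only on $V_{I^c}$, and by Markov's inequality it has probability at least $1-6p\ge1/2$. Given $V_{I^c}$ and $|t_I|$, symmetry gives $|t|\ge|t_I|$ with probability at least $1/2$. Given all the $|V_i|$, the variable $t_I$ is a Rademacher sum with second moment $\nu_I^2$ and fourth moment at most $3\nu_I^4$. By the Paley--Zygmund inequality, $t_I^2\ge\nu_I^2/2$ with probability at least $1/12$. Therefore
\[
\tilde\E\min\{t^2,\epsilon\|u_{S^c}\|^2/d\}\ge\tfrac14\tilde\E\min\{t_I^2,\epsilon/(6d)\}\ge c\,\tilde\E\min\{\nu_I^2,\epsilon/d\}.
\]
The variables $B_i=w_i\one\{|V_i|\ge a/2\}$, $i\in I$, are independent and lie in $[0,1]$, and $\nu_I^2\ge\frac{\epsilon}{4d}\sum_IB_i$. Finally,
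\[
\tilde\E\min\Big\{1,\sum_IB_i\Big\}\ge1-\prod_I(1-\tilde\E B_i)\ge1-\exp\Big(-cp\sum_Iw_i\Big)\ge c\,\frac kd\,\iota(u).
\]
Multiplying by $\E\omega(V)\ge c$ completes the proof.

\paragraph{Second inequality}
Let $J=\{1\}\cup\{i:w_i=1\}$, $t_0=t_{J^c}$ and $\nu_0=\nu_{J^c}$. If $S\cap J=\emptyset$, then $\nu=\nu_0$. If $S\cap J=\{i\}$ and $|t|\le\nu/2$, then $|u_iV_i|-|t_0|\le(|u_iV_i|+\nu_0)/2$, so $|u_iV_i|\le2|t_0|+\nu_0$. In all cases, therefore,
\[
\nu^2\one\{|t|\le\nu/2\}\le C(t_0^2+\nu_0^2)+\sum_{i\in J}u_i^2V_i^2\,\one\{S\text{ meets }J\setminus\{i\}\}.
\]
The right side has expectation at most $\frac Cd\big(\|u_{J^c}\|^2+\min\{1,p(|J|-1)\}\big)$. Each term in the parentheses is at most $1$ and at most $C\frac kd\sum_{i\ne1}w_i$. Hence each is at most $C\frac kd\iota(u)$. \qed

\subsection{Proof of Theorem \ref{thm:screened}}

Losses are non-negative, so it suffices to bound $\E[\Lambda^--\Lambda_*^-\mid N\cap N']$ from below. We condition on $N\cap N'$ throughout this proof. The noise coordinates remain independent and symmetric, and the law of $(X,X')$ is unchanged.

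Call a set of features \emph{separated} if it contains no two neighbors. Given that a fixed feature lies in $S$, the probability that $S$ is not separated is at most
\begin{equation}\label{eq:sep}
\Delta p+d\Delta p^2\le C\varrho .
\end{equation}
Let $T_i=(UU^\top)^{-1}\sum_{h:U_{i,h}\ne0}U_hU_h^\top$. This matrix is similar to a positive semi-definite matrix and fixes $e_i$. Hence
\begin{equation}\label{eq:trace}
\tr T_i\ge1,\qquad\sum_i(\tr T_i-1)=\sum_h\mu_hm_h-d=d(\bar m-1).
\end{equation}
Suppose that $S$ is separated. Each node contains at most one active feature, and $|u_h^\top(\xi+\delta)|\le r_h$. By screening, the active nodes are exactly those that meet $S$. With $T_S=\sum_{i\in S}T_i$, we get
\[
\phi(Z+\delta)=V+T_S(\eta+\delta).
\]
Moreover $T_Se_i=e_i$ for $i\in S$, and $T_Se_j=0$ for $j\notin\bar S$, where $\bar S$ consists of $S$ and its neighbors.

Let $\Gamma=\E[\Lambda^--\Lambda_*^-\mid S,S']$. We use three attacks.

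(a) For $\delta=0$ the score has conditional mean zero, since $\phi$ is odd. So $\E[\Lambda^-\mid S,S']\ge\log2$. By (\ref{eq:taylor}) and $\E[V_i^2\mid i\in S]\le Ca^2$, it follows that $\Gamma\ge-C|O|(\epsilon a+a^4)$. In particular, $\Gamma\ge0$ when $O=\emptyset$.

(b) If $S$ and $S'$ are separated and $O\ne\emptyset$, take $\delta=\epsilon V'_O/\|V'_O\|$. Averaging over $\eta$ and $\eta'$ gives $\bar g=g_*^-$, so $\Gamma\ge0$.

(c) If $S$ and $S'$ are separated and $S'\cap\bar S=\{j\}$ with $j\notin S$, take $\delta=\epsilon\sgn((T_S)_{jj}V_j')e_j$. The score has conditional mean $\epsilon|(T_S)_{jj}|\,\E[|V_j'|\mid j\in S']$. By (\ref{eq:taylor}), $\Gamma\ge c\epsilon a|(T_S)_{jj}|$.

By (a), (b) and (\ref{eq:sep}), the negative part of $\Gamma$ has expectation at most
\[
C(\epsilon a+a^4)\,dp^2\varrho\le C\varrho(\epsilon k^{3/2}+1)/d .
\]
For the positive part, call $S$ \emph{good} if it is separated and $|S|\le1+8pd$. Then $p|\bar S|\le C\varrho$. For each $j\in\bar S\setminus S$, the event in (c) therefore has probability at least $p/2$ given $S$. Also,
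\[
\sum_{j\in\bar S\setminus S}|(T_S)_{jj}|\ge\tr T_S-|S|=\sum_{i\in S}(\tr T_i-1).
\]
By Markov's inequality and (\ref{eq:sep}), $P(i\in S,\ S\text{ good})\ge p/2$ for every $i$. By (\ref{eq:trace}), the positive part of $\Gamma$ has expectation at least $c\epsilon ap^2d(\bar m-1)$, which is the claimed order. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Rescaling $W$ and $b$ together does not change $\phi$, so let $UU^\top=I_d$. Then $\mu_h=\|U_h\|^2$. We write $\smu$ for the sum over nodes with weights $\mu_h$, and drop the index $h$. For any vector $v$ and scalars $x_h$,
\begin{equation}\label{eq:frame}
\smu1=d,\qquad\smu(u^\top v)u=v,\qquad\big\|\smu xu\big\|^2\le\smu x^2 .
\end{equation}
Also $\phi(z)=\smu\sigma(u^\top z,\beta)u$. Given $S$, Lemma \ref{lem:smooth} applied to $u^\top\eta$ assigns a gate $q$ to each node. Put $o=1-q$. Then, for every fixed $v$,
\[
\E_\eta\,\phi(v+\eta)=v-R(v),\qquad R(v)=\smu o(u^\top v)(u^\top v)\,u .
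\]
The gates and the map $R$ depend on $S$. Those of the second view are $q'$, $o'$ and $R'$. When no argument is shown, $q,o$ are evaluated at $t=u^\top V$, and $q',o'$ at $t'=u^\top V'$. Define
\[
Q=\smu o\,t^2,\qquad K=\smu\nu^2\one\{|t|\le\nu/2\},
\]
\[
\cP=\E[\omega(V)Q],\qquad\cN=\frac1d\,\E\,\smu q\,\|u_{S^c}\|^2,\qquad\cK=\E K .
\]
These measure lost signal, exposure of inactive features, and cancellation. From (\ref{eq:frame}) and the definitions,
\begin{equation}\label{eq:Q}
\|R(V)\|^2\le Q\le\|V\|^2,\qquad\smu o\,\nu^2\le4Q+K,\qquad\E[Q\one_F]\le d^{\gamma/4}\cP .
\end{equation}
Since $o+q=1$ and $\omega\le1$, summing Lemma \ref{lem:node} over the nodes gives
\begin{equation}\label{eq:sum}
\cP+\epsilon\cN\ge c\,\frac{\epsilon k}d\,\cI(W),\qquad\cK\le C\,\frac kd\,\cI(W).
\end{equation}
The next three lemmas compare the loss with these quantities.

\begin{lemma}[Similar pairs]\label{lem:sim}
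$\E[\Lambda^+-\Lambda_*^+]\ge\frac{\tau^2}{12}\cP-Cp(\log d)^2\,\cK-\negl$.
\end{lemma}
\begin{proof}
Here $S'=S$. Let $\cG$ be generated by $X$, $V$ and $V'$. At negligible cost, we restrict to the $\cG$-measurable event that $|\xi_i|,|\xi_i'|\le a/4$ for all $i\in S$. If $S=\emptyset$, the attack $\delta=0$ gives $\bar g=g_*^+=0$, and $Q'=0$. Otherwise $\|V'\|\ge3a/4\ge12\epsilon$ and $\|V\|\le2\|V'\|$.

Take $\delta=-\epsilon V'/\|V'\|$ and $v=V+\delta$, so that $g_*^+=\ip v{V'}$ and $\bar g=\ip{v-R(v)}{V'-R(V')}$. For each node put
\[
n=u^\top(V-V'),\qquad s=u^\top v=(1-\epsilon/\|V'\|)t'+n .
\]
Using $\ip{R(v)}{R(V')}\le(\|R(v)\|^2+\|R(V')\|^2)/2$ and (\ref{eq:frame}),
\[
g_*^+-\bar g\ge\smu\Big[o(s)\big(st'-s^2/2\big)+o(t')\big(st'-t'^2/2\big)\Big].
\]
If $|n|\le|t'|/4$, then $s$ is $t'$ times a number in $[2/3,5/4]$, and the bracket is at least $o(t')t'^2/6$. Otherwise $|t'|$ and $|s|$ are at most $5|n|$. Hence
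\[
g_*^+-\bar g\ge Q'/6-C\smu n^2\one\{|t'|<4|n|\}.
\]
By convexity, $\ell(\tau^2\bar g)\ge\Lambda_*^++w(g_*^+-\bar g)$, where $w=\tau^2/(1+e^{\tau^2g_*^+})$. Since $g_*^+\le2\|V'\|^2$, we have $\tau^2\omega(V')/2\le w\le\tau^2$. The term $Q'/6$ thus contributes at least $\tau^2\cP/12-\negl$.

Given $S$, the variable $n$ is centered Gaussian with variance $2\zeta^2\|u_S\|^2/d$. The event $|n|>\zeta\|u_S\|\log d/\sqrt d$ contributes $\negl$ to $\E n^2$, uniformly in $u$, and the weights sum to $d$. Off this event, $\|u_S\|\le4\nu'/(3a)$ gives $|n|\le C\sqrt p\,(\log d)\,\nu'\le\nu'/8$. Therefore
\[
n^2\one\{|t'|<4|n|\}\le Cp(\log d)^2\,\nu'^2\one\{|t'|\le\nu'/2\}.
\]
Summing over the nodes and applying (\ref{eq:jensen}) proves the lemma.
\end{proof}

\begin{lemma}[Dissimilar pairs with disjoint supports]\label{lem:disj}
For every $c_0\in(0,\tau]$, and with $c,C$ independent of $c_0$,
\[
\E[(\Lambda^--\Lambda_*^-)\one\{O=\emptyset\}]\ge c_0\,(c\,\epsilon\cN-C\cP)-\negl .
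\]
\end{lemma}
\begin{proof}
Let $\cG$ be generated by $V$ and $V'$. Put $\bar\phi=V'-R'(V')=\smu q't'u$, so that $\|\bar\phi\|\le\|V'\|$. Take $\delta=\kappa\bar\phi$ with $\kappa=c_0\epsilon\,\omega(V')$. This attack is admissible because $\tau xe^{-2\tau^2x^2}\le1$. With $y=u^\top\bar\phi$ and $f(t)=tq(t)$, we have $\bar g=\smu f(t+\kappa y)y$.

The map $V'\mapsto-V'$ preserves the joint law, $O$ and $\kappa$, and changes the sign of $y$. By Lemma \ref{lem:gate}(1),
\[
\E[\bar g\one\{O=\emptyset\}]\ge\frac{c_0\epsilon}2\,\E\big[\omega(V')\one\{O=\emptyset\}\smu q\,y^2\big].
\]
Since $y^2\ge t'^2/2-(u^\top R'(V'))^2$, (\ref{eq:Q}) gives $\smu qy^2\ge\frac12\smu qt'^2-Q'$. On $F$, independence, symmetry and (\ref{eq:F}) give
\begin{align*}
\E[\omega(V')t'^2\one\{O=\emptyset\}\mid V]
&=\|u_{S^c}\|^2\,\E\big[V_1^2e^{-2\tau^2V_1^2}\big](1-p)^{|S|}\big(\E e^{-2\tau^2V_1^2}\big)^{d-|S|-1}\\
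&\ge c\|u_{S^c}\|^2/d .
\end{align*}
Thus $\E[\bar g\one\{O=\emptyset\}]\ge\frac{c_0\epsilon}2(c\cN-\cP)-\negl$. As $\Lambda_*^-=\log2$ when $O=\emptyset$, (\ref{eq:jensen}) and (\ref{eq:taylor}) finish the proof.
\end{proof}

\begin{lemma}[Dissimilar pairs with overlapping supports]\label{lem:over}
\[
\E[(\Lambda^--\Lambda_*^-)\one\{O\ne\emptyset\}]\ge-Cd^{-\gamma/4}\cP-Cpd^{\gamma/2}\cK-\negl .
\]
\end{lemma}
\begin{proof}
Let $\cG$ be generated by $V_O$, $V'_O$ and all the magnitudes $|V_i|$, $|V_i'|$. Given $\cG$, the two views are independent and the signs outside $O$ are uniform. At negligible cost, we restrict to $\Omega=F\cap F'\cap\{O\ne\emptyset\}\in\cG$. On this event $\|V'_O\|\ge12\epsilon$.

\emph{The attack.} Put $r=\E[R'(V')\mid\cG]$ and $\bar\phi=\E[\phi(Z')\mid\cG]=V'_O-r$. Then $\|r\|^2\le\E[Q'\mid\cG]$. Take $\delta=\kappa\bar\phi$, where $\kappa=\epsilon/\|\bar\phi\|$ if $\|r\|\le\|V'_O\|/2$ and $\kappa=0$ otherwise. With $\delta_0=\epsilon V'_O/\|V'_O\|$, we have
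\[
\kappa\le2\epsilon/\|V'_O\|\le1/6,\qquad\ip\delta{\bar\phi}\ge\ip{\delta_0}{\bar\phi}-\|r\|^2 .
\]
In the first case the last inequality is Cauchy--Schwarz. In the second it follows from $\epsilon\|\bar\phi\|\le3\epsilon\|r\|\le\|r\|^2$. Now $g_*^-=\ip{V_O+\delta_0}{V'_O}$ and $\bar g=\ip{V_O+\delta-\E[R(V+\delta)\mid\cG]}{\bar\phi}$. Therefore
\begin{equation}\label{eq:over}
g_*^--\bar g\le\ip{V_O+\delta_0}{r}+\|r\|^2+\E[\ip{R(V+\delta)}{\bar\phi}\mid\cG].
\end{equation}

\emph{Reduction to single nodes.} For each node let $x=u^\top V_O$, $x'=u^\top V'_O$, $e=u^\top r$ and $y=x'-e=u^\top\bar\phi$. Since $|u^\top\delta_0|\le|x'|$, the first term of (\ref{eq:over}) is at most $\E[\smu o'|t'|(|x|+|x'|)\mid\cG]$.

For the last term we use Lemma \ref{lem:gate}(2) with $s=\kappa y$. If $|x'|\le|e|$, then $y^2\le4e^2$. Otherwise $y^2\le4x'^2$ and, by (\ref{eq:F}),
\[
|s|\le2\kappa\|u_S\|\|V'_O\|\le4\epsilon\|u_S\|\le\nu/2 .
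\]
Together with $2o|t||e|\le ot^2+e^2$, this gives
\[
(t+s)\,o(t+s)\,y\le2o|t||x'|+ot^2+5e^2+4x'^2\one\{|t|\le\nu/2\}.
\]
Since $\smu e^2=\|r\|^2$, we conclude that $g_*^--\bar g\le\E[\Psi\mid\cG]$, where
\[
\Psi=Q+6Q'+\smu\Big[o'|t'|(|x|+|x'|)+2o|t||x'|+4x'^2\one\{|t|\le\nu/2\}\Big]\ge0 .
\]
The function $g\mapsto\ell(-\tau^2g)$ is increasing and $\tau^2$-Lipschitz, so it remains to bound $\E[\Psi\one_\Omega]$.

\emph{Expectations.} By (\ref{eq:F}), $P(O\ne\emptyset\mid V)\le d^{-\gamma}$ on $F$, and likewise for the second view. Hence $\E[(Q+6Q')\one_\Omega]\le7d^{-\gamma}\E[Q\one_F]$. On $F$,
\[
\E[x'^2\mid V]=\|u_S\|^2\,\E V_1^2\le Cp\nu^2 .
\]
On $F'$, in the same way, $\E[x^2\mid V']\le Cp\nu'^2$. Also $\E[x'^2\mid V']=p^2t'^2+p(1-p)\nu'^2$.

Apply $2|AB|\le\lambda A^2+B^2/\lambda$, with $\lambda=d^{-\gamma/2}$ and $A\in\{t,t'\}$, to the products in $\Psi$. Condition on $V'$ in the terms containing $o'$, and on $V$ in the others. With the middle bound in (\ref{eq:Q}), we obtain
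\[
\E[\Psi\one_\Omega]\le C(d^{-\gamma}+\lambda+p/\lambda)\,\E[Q\one_F]+C(p/\lambda)\,\cK .
\]
Since $p/\lambda\le\lambda$, the last bound in (\ref{eq:Q}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Adding Lemmas \ref{lem:sim}, \ref{lem:disj} and \ref{lem:over} gives
\[
2\big(L(W,b)-L_*\big)\ge\Big(\frac{\tau^2}{12}-Cc_0-Cd^{-\gamma/4}\Big)\cP+cc_0\,\epsilon\cN-Cpd^{\gamma/2}\cK-\negl .
\]
Fix $c_0$ so small that the coefficient of $\cP$ is at least $\tau^2/24$ for large $d$. Assumption \ref{ass}(3) gives $pd^{\gamma/2}\le C\epsilon d^{-\gamma/2}$. By (\ref{eq:sum}), the right side is at least
\[
(c-Cd^{-\gamma/2})\,\frac{\epsilon k}d\,\cI(W)-\negl .
\]
None of the constants or negligible terms depends on $H$, $W$ or $b$.
\end{proof}

\subsection{Proofs for Section \ref{sec:discussion}}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Consider a tight network in which each $u_h$ has $m$ non-zero entries, all equal to $\pm m^{-1/2}$, and $\beta_h=a/(2\sqrt m)$. It is screened, and $\iota(u_h)=m-1$. Since $u^\top X$ is an integer multiple of $a/\sqrt m$, a node is active at $X+\delta$ exactly when $u^\top X\ne0$. Hence
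\[
\phi(X+\delta)=X+T\delta,\qquad T=\smu\one\{u^\top X\ne0\}\,uu^\top,\qquad0\preceq T\preceq I_d,\qquad TX=X .
\]
The clean loss and $L^+$ are thus those of the purified network. The worst-case score of a dissimilar pair is $\ip X{X'}+\epsilon\|TX'\|\le g_*^-+\epsilon\|TX'_{S^c}\|$. So
\[
L^--L^-_*\le\tau^2\epsilon\,\E\|TX'_{S^c}\|.
\]

(1) Let $U$ be block diagonal, with normalized $m\times m$ Hadamard blocks. Then $Te_j\ne0$ for at most $(m-1)|S|$ indices $j\notin S$. Thus $\E\|TX'_{S^c}\|\le ap(m-1)k=(m-1)k^{3/2}/d$.

(2) Use all $2^m\binom dm$ such vectors, with equal norms $\|U_h\|$. This network is tight by symmetry. For $j\notin S$, flipping the sign of $u_j$ shows that $Te_j=T_{jj}e_j$. The entry $T_{jj}$ is at most the fraction of nodes containing $j$ that meet $S$, which is at most $(m-1)|S|/(d-1)$. Since $\E\|X'\|\le1$, we get $\E\|TX'_{S^c}\|\le2(m-1)k/d$. Finally, $L-L_*=(L^--L_*^-)/2$.
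\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
A network in $\cM$ with only pure nodes has $\phi(X+\delta)=X+\delta_S$, so its loss is $L_*$.

Put $s=(\log d)^{-1/2}$, so that $\epsilon=s^2a$. Split the features into $d/2$ blocks of two. On each block place the nodes $(1,1+s)$ and $(1,2)$, with intercept $2sa$. Repeat every node $\lceil\log d\rceil$ times, which does not change $\phi$. This network lies in $\cM$ and has bounded condition number.

Call a block \emph{opposed} if $X$ equals $\pm a(1,-1)$ on it. Under every attack, both nodes are off on a block where $X=0$, only the second is on for an opposed block, and both are on otherwise. So $\phi(X+\delta)=T(X+\delta)$, where the blocks of $T$ in these three cases are
\[
0,\qquad\frac1{1-s}\begin{pmatrix}-1-s\\1\end{pmatrix}\begin{pmatrix}1&2\end{pmatrix},\qquad I_2 .
\]

\emph{Similar pairs.} On an opposed block, $TX=\pm a(1+s,-1)/(1-s)$ has squared norm at least $(2+6s)a^2$. If there are $n$ opposed blocks, then $\|T^\top TX-X\|\le Can$. The worst-case score is therefore
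\[
\|TX\|^2-\epsilon\|T^\top TX\|\ge g_*^++n(6sa^2-C\epsilon a)\ge g_*^++nsa^2 .
\]
A given block is opposed with probability $p^2/2$. Independently, with probability at least $1/2-dp^2/4\ge1/4$, no other block is opposed and the other blocks have total squared norm at most $2$. So $P(n=1,\ \|X\|^2\le4)\ge k^2/(16d)$. On this event the loss is below $\Lambda^+_*$ by at least $csa^2$, and it never exceeds $\Lambda_*^+$. Hence $L^+\le L_*^+-csk/d$.

\emph{Dissimilar pairs.} Let $n'$ be the number of blocks that meet both $S$ and $S'$, so that $\E n'\le2k^2/d$. Given the supports, $\ip{TX}{T'X'}$ is a sum of $n'$ independent symmetric terms of size $O(a^2)$. The attack adds $\epsilon\|T^\top T'X'\|\le C\epsilon a\sqrt{n'}$. By (\ref{eq:taylor}), $k\ge\log d$ and $L_*^-\ge\log2$,
\[
L^-\le\log2+C(\epsilon a+a^4)\,\E n'\le L_*^-+Cs^2k/d .
\]
Since $s\to0$, the gain on similar pairs dominates.
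\end{proof}

\subsection{Proof for Downstream Task}\label{app:down}

\begin{proof}[Proof of Proposition \ref{prop:down}]
For each node let $\rho=(1-\|u\|_\infty^2)^{1/2}$. Theorem \ref{thm:main}, (\ref{eq:iota}) and $\epsilon\ge1/d$ give
\[
\smu\rho^2\le d\,\cI(W)\le Cd^{-7}.
\]
From now on, all random variables refer to the downstream data. Work on $N$, and let $z=Z+\delta$ with $\|\delta\|\le\epsilon$. By (\ref{eq:frame}),
\[
\phi(z)-z_S=\smu(u^\top z)\,v,\qquad v=\one\{|u^\top z|\ge\beta\}\,u-u_S .
\]
Each $u$ is within $\sqrt2\rho$ of $\pm e_{i^*}$. If $\sqrt2\rho\|z\|<\epsilon$, the bounds on $\beta$ show that the node is active exactly when $i^*\in S$, and then $\|v\|\le\rho$. Otherwise $\|v\|\le1\le\sqrt2\rho\|z\|/\epsilon$. By Cauchy--Schwarz,
\[
\|\phi(z)-z_S\|\le\|z\|\big(1+\sqrt2\|z\|/\epsilon\big)\big(\smu\rho^2\big)^{1/2}\le C(1+\|Z\|)^2d^{-5/2}.
\]
Off $N$, the left side is at most $2\|z\|$. Hence $B=\sup_{\|\delta\|\le\epsilon}\|\phi(Z+\delta)-V-\delta_S\|$ satisfies $\|B\|_{L^2}\le Cd^{-5/2}$.

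For every $\theta$ we have $\|\theta^\top V\|_{L^2}\ge c\|\theta\|/\sqrt d$, so the same holds for $\theta^\top\phi(Z)$ with a smaller $c$. Let $\theta_*$ minimize $\E(Y-\theta^\top V)^2$. Both $\hat\theta^\top\phi(Z)$ and $\theta_*^\top V$ are orthogonal projections of $Y$, so their $L^2$ norms are at most one. Thus $\|\hat\theta\|,\|\theta_*\|\le C\sqrt d$, and
\[
\|Y-\hat\theta^\top\phi(Z)\|_{L^2}\le\|Y-\theta_*^\top\phi(Z)\|_{L^2}\le\|Y-\theta_*^\top V\|_{L^2}+Cd^{-2}.
\]
Finally,
\[
\sup_{\|\delta\|\le\epsilon}\big|\hat\theta^\top(\phi(Z+\delta)-\phi(Z))\big|\le\epsilon\|\hat\theta_S\|+2\|\hat\theta\|B,\qquad\E\|\hat\theta_S\|^2=p\|\hat\theta\|^2\le Ck .
\]
The triangle inequality in $L^2$ and $d^{-2}\le\epsilon\sqrt k$ complete the proof.
\end{proof}

\end{document}
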